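\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\prb}{\textsc{$r$CUMAPF}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{A Square-root Approximation Threshold for Connected Unlabeled\\
Multi-agent Pathfinding with Bounded Degree and Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb), $n$ interchangeable agents move to a target set in a graph while staying connected through links of length at most $r$.
Known hardness results for the makespan exclude only approximation ratios below $3/2$, and the known polynomial-time algorithm for general graphs needs $r=1$ and can lose a factor linear in $n$.
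We show that the right exponent of $n$ is $1/2$ when the range and the maximum degree $\Delta$ are bounded.
We give a randomized algorithm with expected polynomial running time and ratio $\sqrt n\,(r\Delta\log n)^{O(1)}$.
It applies to every instance and uses neither extra agents nor extra range.
Conversely, for every fixed $r\ge1$ and $\varepsilon>0$, approximation within $n^{1/2-\varepsilon}$ is NP-hard on graphs whose maximum degree is an absolute constant.
Maximum degree $3$ suffices once $r$ exceeds a constant.
\end{abstract}

\section{Introduction}
In \emph{Multi-Agent Pathfinding (MAPF)}, $n$ agents move synchronously on a graph $G=(V,E)$ and must reach their targets without collisions.
When the agents are interchangeable, network flow gives a plan with the fewest time steps, that is, with minimum \emph{makespan}~\cite{YL}.
Platoons and self-reconfiguring swarms must also stay in contact while they move.
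\textsc{$r$-Connected Unlabeled Multi-agent Pathfinding} (\prb) models this by requiring that, at every time step, the agents form one group under links of length at most $r$.

This requirement makes exact optimization intractable.
Deciding whether makespan $2$ is attainable is NP-hard for $r=1$, by Fekete et al.~\cite{FKKRS}, and for $2\le r=O(|V|^{1-\varepsilon})$, by Suzuki and Okumura~\cite{SO}.
These reductions exclude approximation ratios below $3/2$.
The positive results are far from that bound.
A constant ratio is known for $r=1$ on the obstacle-free grid, provided that both configurations are sufficiently thick~\cite{FKKRS}.
On general graphs, PULL~\cite{PULL} handles $r=1$, but it may take linearly many steps when two suffice.
As pointed out in~\cite{SO}, neither algorithm extends to $r\ge2$.
This leaves the following question: \emph{how close to the optimal makespan can a polynomial-time algorithm get?}

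\subsection*{Our Contribution}
We determine the exponent of the best ratio for bounded degree and range.
Let $\Delta$ be the maximum degree of $G$, and let $\OPT$ be the optimal makespan.

\begin{theorem}\label{thm:alg}
There is a randomized algorithm with expected polynomial running time that, on every instance of \prb, outputs a valid plan of makespan at most $\sqrt n\,(r\Delta\log n)^{O(1)}\cdot\OPT$.
\end{theorem}

\begin{theorem}\label{thm:hard}
There are absolute constants $\Delta_0$ and $r_0$ such that, for every fixed $r\ge1$ and $\varepsilon>0$, it is NP-hard to approximate the makespan of \prb\ within $n^{1/2-\varepsilon}$ on graphs with $\Delta\le\Delta_0$.
For $r\ge r_0$, this holds with $\Delta=3$.
\end{theorem}

To our knowledge, Theorem~\ref{thm:alg} gives the first sublinear ratio on bounded-degree graphs, even for $r=1$, and the first approximation guarantee for $r\ge2$.
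It covers grid maps with arbitrary obstacles.
Theorem~\ref{thm:hard} also extends to polynomially large ranges and to labeled agents (Section~\ref{sec:cons}).

Theorem~\ref{thm:alg} cannot be proved just by comparing with the optimum that ignores connectivity.
Take $r=1$ and a cycle on $n+3$ vertices, and ask that the gap of three empty vertices move to the opposite side.
Three steps suffice without the proximity constraint.
With it, the gap moves by at most one vertex per step, so $\OPT=\Omega(n)$.

Our proof shows that such rings are the only obstruction to a ratio of about $\sqrt n$.
The algorithm first builds about $\sqrt n$ pieces of the target in parallel, using agents borrowed from the leaves of the swarm for temporary connections.
It then removes these connections until at most one is left.
If the last one cannot be removed directly, the swarm is a ring with a gap.
In that case a shortest-path computation either moves the gap quickly or shows that every plan must move it gradually.

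\paragraph{Open problems and future work.}
We have not optimized the factor $(r\Delta\log n)^{O(1)}$, and the two exponents match only when $r$ and $\Delta$ are $n^{o(1)}$.
Our reduction does not produce planar graphs, so grid maps may admit a better ratio.
We also leave open whether the single sampling step of the algorithm can be derandomized.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes the notation and the problem, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}.
Section~\ref{sec:hard} proves Theorem~\ref{thm:hard} and derives consequences.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The graph $G$ is finite, simple, undirected and connected, and $\dist$ denotes its distance.
We write $[i,j]=\{i,\dots,j\}$.
For a multiset $X$ of vertices, $X(v)$ is the multiplicity of $v$ and $\supp X$ is the underlying set.
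The notation $\tO(x)$ stands for $x\cdot(r\Delta\log n)^{O(1)}$ with absolute constants.
We assume $n\ge2$.

\subsection{Problem Definition}
\paragraph{Proximity constraint.}
A vertex set $Q$ is \emph{$r$-connected} if the graph on $Q$ that joins all pairs at distance at most $r$ in $G$ is connected.

\paragraph{Problem formulation.}
An instance consists of $G$, an integer $1\le r\le|V|$, and distinct $r$-connected sets $S,T\subseteq V$ of size $n$.
The agents start on $S$ and must end on $T$.
In one step, each agent stays or moves to a neighbor.
A plan is \emph{valid} if no two agents ever share a vertex or swap along an edge, and the occupied set is $r$-connected after every step.
Its makespan is the number of steps.
An \emph{unconstrained plan} avoids collisions but need not keep $r$-connectivity.
An unconstrained plan of minimum makespan can be computed in polynomial time~\cite{YL}.

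\section{Related Work}\label{sec:related}
Connected MAPF with separate movement and communication graphs is PSPACE-complete~\cite{Tateo}.
Fioravantes et al.~\cite{FKKMO} study the parameterized complexity of the distance-based constraint, and their W[1]-hardness result covers unlabeled agents.
For labeled agents on the grid, Fekete et al.~\cite{FKRSS} show that connectivity can cost a factor $\Omega(\sqrt n)$ over the distance bound.
That is a bound on plan length, whereas Theorem~\ref{thm:hard} concerns approximation of the connected optimum.

Several of our ingredients have precedents.
Advancing a chain of agents in one step is the basic move of PULL~\cite{PULL} and resembles tunneling in modular robots~\cite{ACDLSW}.
Temporary supporting structures are used on grids in~\cite{FKKRS,AFK}.
Lemma~\ref{lem:routes} combines Karger's method of sampling and counting cuts~\cite{Karger} with the tree ordering behind Sekanina's theorem~\cite{Sekanina}.
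Our reduction builds on shortest path reconfiguration~\cite{Bonsma}, and in particular on Wrochna's encoding of word rewriting in layered graphs~\cite{Wrochna}.

\section{Proof of Theorem~\ref{thm:alg}}\label{sec:alg}
\subsection{Relaxed Plans}
We first show that collisions may be ignored and that agents may be borrowed, at a controlled cost.

A \emph{placement} is a nonempty multiset of at most $n$ vertices with $r$-connected support.
We call its elements agents.
A \emph{relaxed plan} is a sequence of placements, each obtained from the previous one by an \emph{operation}.
An operation is a \emph{step}, in which each agent stays or moves to a neighbor regardless of collisions, or the \emph{insertion} or \emph{deletion} of one agent.
The \emph{traffic} of a relaxed plan is the largest total number of crossings of a single edge, or $1$ if nothing moves.
The reverse of a relaxed plan is a relaxed plan.

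\begin{proposition}\label{prop:sim}
A relaxed plan from $S$ to $T$ with $s$ steps, traffic $h$ and $b$ insertions can be converted in polynomial time into a valid plan of makespan $\tO(sh+b)$.
\end{proposition}

The proof uses three lemmas.
A \emph{slot tree} is a rooted tree whose nodes are called \emph{slots}.
Each slot has a \emph{segment}, which is a path of length at most $r$ in $G$, and a \emph{position}, which is one end of the segment.
The position of every non-root slot lies on the segment of its parent.
Any two agents on one segment are within distance $r$.

\begin{lemma}\label{lem:slots}
Every $r$-connected set $S$ has a slot tree of maximum degree $\tO(1)$ with one slot for each $w\in S$, whose segment contains $w$.
Each vertex lies on at most $\Delta+1$ segments.
A relaxed plan with $r$ steps and traffic $1$ leads from $S$ to the placement $S^\circ$ that has one agent at the position of each slot.
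\end{lemma}
\begin{proof}
Take any order of $S$ in which each vertex $w$ but the first is within distance $r$ of an earlier vertex $z$.
The first vertex is the root and has a segment of length $0$.
The segment of $w$ follows a shortest path towards $z$ and stops at the first vertex that lies on an earlier segment.
That vertex is the position of $w$, and a slot with such an earlier segment is its parent.
The segments are edge-disjoint, which gives both bounds.

Let all agents walk to their positions at unit speed.
While the agent from $w$ walks, it approaches $z$ by one edge per step, so it stays within distance $r$ of the agent from $z$.
After it arrives, it shares a segment with the agent of its parent.
Thus every agent but the first is always within distance $r$ of an earlier one.
\end{proof}

A \emph{loading} of a slot tree assigns agents to slots so that the occupied slots form a subtree containing the root.
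The agents stand at the positions of their slots, and a slot may hold several agents.

\begin{lemma}\label{lem:convey}
Let $X,X'$ be loadings with equally many agents.
Let $d(x)$ be the absolute difference between their numbers of agents in the subtree of slot $x$.
Then $2r\max_x d(x)$ steps lead from $X$ to $X'$, and $d(x)$ agents travel between $x$ and its parent, along the parent's segment.
At all times the agents are $r$-connected, the position of the root is occupied, and every slot occupied in both loadings has an agent on its segment.
\end{lemma}
\begin{proof}
Define $X''$ by letting each subtree hold the smaller of its two numbers of agents.
Then $X''(x)\ge\min\{X(x),X'(x)\}$, and $X''$ is a loading that occupies exactly the slots occupied in both.
By reversibility it suffices to go from $X$ to $X''$.

In one \emph{beat} of $r$ steps, every slot whose subtree holds more agents than in $X''$ sends one agent to its parent at unit speed.
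Suppose that a slot becomes empty.
Then it had one agent and no child sent any, so it is empty in $X''$.
Hence its whole subtree is empty in $X''$, and also after the beat.
So every beat ends in a loading that occupies all slots of $X''$.

For each slot $x$ occupied after the beat, choose an agent that stays at $x$ if there is one, and an arriving agent otherwise.
This agent is on the segment of $x$ throughout the beat.
Every agent shares a segment with a chosen agent.
If the agent chosen for a non-root slot $x$ stays, it lies on the segment of the parent.
Otherwise another agent leaves $x$ along that segment.
If these two agents have to walk distances $i,j\le r$, their distance after $t$ steps is at most $\max\{i-t,0\}+\min\{t,j\}\le r$.
So all agents are connected to the root.
\end{proof}

A \emph{shift} is a step from a set in which the agents on some vertex-disjoint paths advance by one edge, where each path is occupied except for its last vertex.
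Shifts are collision-free.

\begin{lemma}\label{lem:debts}
Consider a relaxed plan from a set to a placement $X$, with $s$ steps, traffic $h$ and $b$ insertions.
There is a relaxed plan from the same set to a set $Q\supseteq\supp X$ with $|Q|\le|X|$ in which all placements are sets and all steps are shifts.
It has $\tO(sh)$ steps and at most $b$ insertions.
If the given plan has only steps, so does the new one.
\end{lemma}
\begin{proof}
We represent the current placement $X$ of the given plan by a set $Q$, nonnegative integer \emph{credits} $\kappa$ supported on $Q$, and an acyclic multiset $f$ of arcs of $G[Q]$, such that
\begin{equation}\label{eq:debt}
\mathrm{out}_f(v)-\mathrm{in}_f(v)=\mathbf 1_Q(v)+\kappa(v)-X(v)\qquad\text{for all }v\in V.
\end{equation}
Arcs are postponed moves, and credits are postponed insertions.
Initially $Q=X$ and there are no arcs or credits.
By~\eqref{eq:debt}, we have $\supp X\subseteq Q$ and $|Q|\le|X|$, and each vertex of $Q$ without an outgoing arc lies in $\supp X$.
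Following arcs therefore shows that $Q$ is $r$-connected.

For an insertion at $v$, insert $v$ into $Q$ if $v\notin Q$, and increase $\kappa(v)$ otherwise.
For a deletion at $v$, we \emph{release} an agent at $v$ as follows.
Decrease $X(v)$, and follow arcs backwards from $v$, removing them, to the first vertex $y$ that has a credit or no incoming arc.
Spend a credit of $y$ if it has one.
Otherwise~\eqref{eq:debt} shows that $y$ is left with no arcs and with $X(y)=0$, and we delete $y$ from $Q$.

Now consider a step from $X$ to $X'$, and let $A=\supp X$.
At each vertex that has both an arriving and a leaving move, pair one arriving move with one leaving move.
This chains the moves into trails and cycles, and we discard the cycles.
Every vertex occurs at most once as an interior vertex of a trail, and only if it is in $A\cap\supp X'$.
At most $X(v)$ trails start at $v$, and at most $X(v)-1$ do if $v\in A\cap\supp X'$.

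We first compute the new representation without moving anything.
While an unused trail ends at a vertex $w$ outside the current set, \emph{use} it: release an agent at its start, and add $w$ both to the set and to the represented multiset.
This preserves~\eqref{eq:debt}.
The vertices of $A\cap\supp X'$ always keep an agent, so they remain in the set.
Hence $w\notin A$.
As $w$ has no arcs, it is not removed again.
When the process stops, let $Q'$ be the set and $f^-$ the remaining arcs.
The unused trails lie in $Q'$.
Adding them to $f^-$ and cancelling directed cycles gives a representation of $X'$.

It remains to move from $Q$ to $Q'$.
For each $v\in A\setminus Q'$, choose a used trail that starts at $v$, and let $w_v$ be its end.
The chosen trails are vertex-disjoint paths, so one shift leads to $Q'$ from
\[
Q_1=\bigl(Q'\setminus\{w_v:v\in A\setminus Q'\}\bigr)\cup A .
\]
Put $K=Q\cap Q_1$, $R=Q\setminus Q_1$ and $W=Q_1\setminus Q$.
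Then $A\subseteq K$, and each vertex of $W$ is adjacent to $A$.
From any vertex of $K\setminus A$, the arcs of $f^-$ lead within $K$ to a vertex in or adjacent to $A$.
So $K$ is $r$-connected.

The arcs removed by the releases, together with the used trails that were not chosen, form a flow from $R$ and the spent credits to $W$.
All its arcs have their tails in $Q$, and those entering $W$ have their tails in $A$.
Each arc is a different move of the given plan, so each vertex meets at most $\Delta h$ arcs.

We construct the motion backwards, from $Q_1$ to $Q$.
Decompose the flow into paths.
Discard those that start at a credit, and delete their ends from $Q_1$; in forward time these deletions are insertions.
Reverse the remaining flow, and let $R'\subseteq R$ be the vertices not yet filled.
Decompose the flow into $|R'|$ paths and truncate each at its first vertex in $R'$.
By Menger's theorem, the truncated paths contain in their union at least $|R'|/(\Delta h)$ vertex-disjoint paths from $W$ to $R'$.
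Shift along these, remove their arcs from the flow, and repeat.
After $O(\Delta h\log n)$ shifts we reach $Q$.
Only vertices of $W$ are vacated.
Since $R\cap A=\emptyset$, each newly filled vertex is adjacent to $K$ or to a vertex filled earlier.
All intermediate sets are therefore $r$-connected.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
Apply Lemma~\ref{lem:debts}, and let $P$ be the current set of the resulting plan.
We maintain an $r$-connected configuration $Q\supseteq P$ of exactly $n$ agents, so that $Q=T$ at the end.
Take a spanning forest of $Q$ with root set $P$ in which every vertex is within distance $r$ of its parent.
A deletion requires no action.

For a step, let $\varphi$ move the agents of $P$ as prescribed, and move every other agent one edge towards its parent.
The image $\varphi(Q)$ is $r$-connected.
Choose one preimage of each vertex of $\varphi(Q)$.
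From each vertex of $\varphi(Q)\setminus Q$, follow chosen preimages until leaving $\varphi(Q)$.
These paths are vertex-disjoint.
Shifting along them gives a set between $\varphi(Q)$ and $Q\cup\varphi(Q)$, and every such set is $r$-connected.

For the insertion of a vertex $v\notin Q$, take a leaf $u\notin P$ of the forest and put $K=Q\setminus\{u\}$.
Apply Lemma~\ref{lem:slots} to $K\cup\{u\}$ and to $K\cup\{v\}$, with the same order on $K$ followed by the extra vertex.
The two slot trees differ in one leaf.
Lemma~\ref{lem:convey}, applied to their union, yields a relaxed plan from $K\cup\{u\}$ to $K\cup\{v\}$ with $O(r)$ steps, traffic $\tO(1)$ and no other operations.
Lemma~\ref{lem:debts} turns it into $\tO(1)$ valid steps.
\end{proof}

We use two more primitives in relaxed plans.
If two placements contain a common placement $K$, an \emph{exchange} leads from one to the other by deleting agents down to $K$ and then inserting agents, in the order given by spanning forests rooted at $K$.
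A \emph{crew} is a group of agents on one vertex $z$.
It \emph{floods} a connected subgraph $Z\ni z$ by sending one agent to each vertex along a spanning tree.
This takes at most $|Z|$ steps, during which the crew occupies a connected set containing $z$.
Other agents can then walk freely in $Z$.
By the reverse process, the crew can \emph{withdraw} to any vertex of $Z$.

\subsection{Construction}\label{sec:construct}
One relaxed plan deletes all agents but one nearest to $T$, walks that agent to $T$, and inserts the rest of $T$.
By Proposition~\ref{prop:sim}, it gives a \emph{serial plan} of makespan $\tO(n+\OPT)$.
This proves the theorem when $\OPT>\sqrt n/\Lambda$, for any $\Lambda=\tO(1)$.
The algorithm also runs the procedure below for every integer $\tau\le\sqrt n/\Lambda$ for which it applies, and returns the shortest valid plan found.
We may thus assume that $\tau=\OPT\le\sqrt n/\Lambda$.

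Replace $G$ by the subgraph induced by the vertices within distance $\tau+r$ of $T$.
An optimal plan is still valid in this subgraph, and plans valid in it are valid in the original graph.
Put $m=\tau\lceil\sqrt n\rceil$.
Call a relaxed plan \emph{cheap} if it has $\tO(\sqrt n)$ steps, traffic $\tO(\tau)$, and $\tO(m)$ insertions and deletions.
Reversals of cheap plans and concatenations of $\tO(1)$ cheap plans are cheap.
By Proposition~\ref{prop:sim}, it suffices to compute a cheap plan from $S$ to $T$.

\paragraph{Pieces and clusters.}
A tree with maximum degree $d$ and at least $p$ nodes can be partitioned into subtrees with between $p$ and $(d+1)p$ nodes.
Indeed, repeatedly cut off a minimal rooted subtree with at least $p$ nodes, and add the remainder to an adjacent part.
Take the slot trees of $S$ and $T$ from Lemma~\ref{lem:slots}.
Partition that of $T$ into \emph{pieces} with between $\sqrt n$ and $\tO(\sqrt n)$ slots.
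Partition each piece into \emph{target clusters}, and the tree of $S$ into \emph{source clusters}, with between $\tau$ and $\tO(\tau)$ slots.

None of the hidden factors below depends on $\Lambda$.
We take $\Lambda$ so large that the quantities bounded by $\tO(\tau)$ are small fractions of the number of pieces, and those bounded by $\tO(m)$ are small fractions of $n$.

\begin{lemma}\label{lem:routes}
In expected polynomial time, we can find a set of \emph{related} pairs $(u,v)$ of a source and a target cluster with the following properties.
\begin{enumerate}
\item There is a bijection $\pi$ from the slots of $S$ to those of $T$ such that the clusters of $x$ and $\pi(x)$ are always related.
\item Each related pair has a \emph{route}, a connected subgraph with $\tO(\tau)$ vertices that contains all segments of both clusters.
\item Each cluster is in $\tO(1)$ related pairs, and each vertex is in $\tO(1)$ routes.
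\end{enumerate}
\end{lemma}
\begin{proof}
Follow an Euler tour of each slot tree.
Mark a cluster at the first visit to its top slot if its depth in the tree of clusters is even, and at the last visit otherwise.
Number the clusters in the order of their marks.
Every passage into a cluster of even depth is next to a mark, so the tour between consecutive marks meets at most four clusters.
Call the union of the segments on this part of the tour a \emph{connector}.
Connectors are connected and have $\tO(\tau)$ vertices, and each vertex is in $\tO(1)$ of them.

Compute an unconstrained plan of makespan at most $\tau$.
Sample each of its $n$ trajectories independently with probability $\min\{1,C\ln n/\tau\}$, for a large constant $C$.
Relate source cluster $i$ to target cluster $j$ if a sampled trajectory leads from a cluster $i'$ to a cluster $j'$ with $|i-i'|\le1$ and $|j-j'|\le1$.
The route consists of this trajectory, the segments of these clusters, and at most two connectors.
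A vertex lies on at most $\tau+1$ trajectories, and $\tO(\tau)$ trajectories start or end in a cluster.
Chernoff bounds give property~3 with high probability.

If property~1 fails, Hall's theorem gives a set $I$ of source clusters that has more slots than the set $J$ of clusters related to it.
Let $I^+$ be $I$ together with its neighbors in the numbering.
Let $J^-$ consist of the clusters of $J$ whose neighbors are all in $J$.
No sampled trajectory leads from $I^+$ to a cluster outside $J^-$.
Put $d=|I^+\setminus I|+|J\setminus J^-|$.
Comparing numbers of slots shows that more than $\tau d$ trajectories lead from $I^+$ to outside $J^-$.
If $d=0$, then $I$ contains all source clusters and $J$ is empty, so all $n\ge\tau$ trajectories do.
For fixed $I$ and $J$, the sample misses these trajectories with probability at most $n^{-C\max\{d,1\}}$.
There are $n^{O(d+1)}$ pairs $(I,J)$ with a given $d$, so property~1 holds with high probability.
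We check the properties and resample until they hold.
\end{proof}

Give the source clusters \emph{ranks} $1,2,\dots$ so that parents precede children, and give each slot the rank of its cluster.
The \emph{key} of a piece is the least rank of a source cluster related to one of its clusters.
Each rank is the key of $\tO(1)$ pieces.
Let $\ell=\tO(\tau)$ be twice the largest number of vertices of a route.

\begin{proposition}\label{prop:sweep}
For some $M$ with $\ell\sqrt n\le M=\tO(m)$ and some $\theta\ge1$, we can compute a cheap plan from $S$ to a placement that consists of the agents of $T^\circ$ in the pieces of key at most $\theta$ and at most $M$ further agents.
The pieces of key greater than $\theta$ have between $2M$ and $5M$ slots in total.
\end{proposition}

The rest of this subsection and Section~\ref{sec:sweepcorrect} prove Proposition~\ref{prop:sweep}.
We \emph{build} the target clusters of each piece one at a time, working on many pieces in parallel.
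A source cluster is \emph{opened} when the first target cluster related to it is built.
A position in that target cluster becomes its \emph{anchor}.
Opening clusters may break the source into far more than $\sqrt n$ fragments, so each fragment must use its own agents to stay attached to its anchor.
The threshold $\theta$, which only decreases, determines which agents are borrowed.

\paragraph{The source forest.}
Let $c=\tO(\tau)$ be $\ell$ plus the largest size of a cluster.
Add a new root above the root of the slot tree of $S$, at the same position.
For each key $i$, let $x_i$ be the parent of the top slot of the source cluster of rank $i$.
Hang a path of $c$ \emph{dummy} slots of rank $i$ below $x_i$, all at the position of $x_i$.
The added slots have segments of length $0$.

Discard all slots of rank greater than $\theta$, and cut the tree above the top slot of every opened cluster.
In the tree that contains the new root, every slot holds one agent.
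Each other tree starts with an opened cluster $u$.
Above it we put a \emph{handle}, a path of exactly $c-|u|$ slots with segments of length at most $1$.
The handle leads within a route from the anchor of $u$ to the top position of $u$.
In this tree, the last $c$ slots in preorder are empty and every other slot holds one agent.
So the tree has one agent for each of its slots outside $u$ and the handle.
The order of children is fixed once and for all.

\paragraph{States.}
Between rounds, the placement consists of the following agents.
\begin{enumerate}
\item The agents of the source forest.
\item For each piece of key $i\le\theta$, one agent on each vertex of a fixed route between the piece and the source cluster of rank $i$. We call this route the \emph{tether}.
\item For each such piece, one agent at the position of each built slot. If there are built slots, they form a subtree that contains the target cluster of the tether.
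\item For each opened cluster of rank at most $\theta$, a \emph{stock} at its anchor, with one agent for each slot $x$ of the cluster such that $\pi(x)$ is not built.
\item For each piece under construction, a crew of $\tO(\tau)$ agents at a built position or on the tether.
\end{enumerate}

\paragraph{Rounds.}
Each crew follows an Euler tour of its piece, starting in the target cluster of the tether.
In a round it advances by $\tau$ slots, but it stops at the first position that belongs to an unbuilt cluster $v$ and builds $v$.
The \emph{zone} of $v$ is the union of all routes of all source clusters related to $v$.
It is connected and has $\tO(\tau)$ vertices, and each vertex is in $\tO(1)$ zones.

Call the source clusters of rank at most $\theta$ that are opened in this round \emph{new}.
Assign each to one crew that builds a related cluster, and choose its anchor in that cluster.
Let $B$ consist of the top slots of the new clusters, and of those of their ancestors in the current forest that will be empty after the new cuts.
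Empty slots of a tree are closed under taking descendants.
So $B$ splits into upward paths of at most $c+1$ slots, one starting at the top of each new cluster.
All building crews perform the following stages together.
\begin{enumerate}
\item Each crew floods its zone and the segments of the paths of its new clusters. It also places one further agent, a \emph{helper}, on each slot of these paths.
\item We apply Lemma~\ref{lem:convey} to every current tree that contains a new cluster.
The first loading consists of its agents and the helpers.
The second consists of the helpers and the agents prescribed after the cuts, except that the agents of each new handle wait on the top slot of its cluster $u$, together with $|u|$ agents for the stock.
\item The waiting agents walk within the flooded zones to their handles and anchors.
Then the agents of each cluster $v$ being built walk from their stocks to their positions.
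If $\pi(x)\in v$ and $x$ has rank greater than $\theta$, the agent of $\pi(x)$ is inserted instead.
Finally the crews withdraw with their helpers.
\end{enumerate}

\paragraph{Phases.}
Call a slot $\pi(x)$ \emph{missing} if $x$ has rank greater than $\theta$ and the state has no agent of type~3 for $\pi(x)$.
The number of agents is $n$, minus the number of missing slots, plus an overhead for tethers, dummies, crews and the new root.
Choose $M=\tO(m)$ at least as large as this overhead, as $\ell\sqrt n$, and as any piece.
Lowering $\theta$ by one affects one source cluster and $\tO(1)$ pieces, so we may also require that it creates at most $M$ missing slots.

Initially $\theta$ is the largest rank.
At the start of a phase, lower $\theta$ until at least $4M$ slots are missing; then at most $5M$ are.
This stops with $\theta\ge1$, because $n-\tO(\sqrt n)$ slots are missing for $\theta=1$.
Suppose that $p$ pieces of key at most $\theta$ are unbuilt.
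If $p=0$, stop.
Otherwise choose the $\max\{1,\lfloor p/2\rfloor\}$ of them with the fewest missing slots.
Insert their crews, run rounds until they are built, and delete the crews.
The first state is reached from $S^\circ$ by deleting the agents of rank greater than $\theta$ and inserting the overhead.

\subsection{Correctness of the Construction}\label{sec:sweepcorrect}
For a slot $x$ of the source forest, let $a(x)$ be the number of empty slots in its subtree.

\begin{claim}\label{cl:mono}
An empty slot stays empty in all later states, and the total variation of $a(x)$ over all states is at most $2c$.
\end{claim}
\begin{proof}
Let $\alpha$ be the size of the subtree of $x$.
Let $\beta$ be the number of slots that follow this subtree in the preorder of its tree, with $\beta=\infty$ in the tree of the new root.
Cutting and discarding can only decrease $\alpha$ and $\beta$.
The slot $x$ is empty exactly when $\alpha+\beta\le c$.
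Moreover, $a(x)=\min\{\alpha,\max\{0,c-\beta\}\}$ is the minimum of a non-increasing and a non-decreasing quantity, so it first rises and then falls within $[0,c]$.
\end{proof}

In particular, lowering $\theta$ only deletes agents.

\begin{claim}\label{cl:conn}
The agents are $r$-connected in every state and throughout every round.
\end{claim}
\begin{proof}
In a state, we show by induction on $i\le\theta$ that the pieces of key $i$ are connected to the new root.
The built slots and the crew of such a piece are connected to its tether, and the tether meets the segment of $x_i$.
The slot $x_i$ is occupied because $c$ dummies follow it.
Its tree either contains the new root or starts with an opened cluster $u$ of rank less than $i$.
In the latter case, the occupied slots connect $x_i$ to the anchor of $u$.
This anchor lies in a piece whose key is at most the rank of $u$, which completes the induction.
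All remaining trees and stocks are attached to anchors.

In stage~1 only the crews move, and they stay attached to their pieces.
In stage~2 the two loadings have equally many agents, by the count in the definition of the forest.
An ancestor of a new top slot is either in $B$ or occupied after the cuts.
In the second case it is also occupied before them, by Claim~\ref{cl:mono}.
So in both loadings the occupied slots form a subtree containing the root, and both occupy every $x_i$ of the tree.
Lemma~\ref{lem:convey} keeps the root position occupied and keeps an agent on the segment of each $x_i$.
The induction above therefore applies at every time.

In stage~3, the tree of a new cluster $u$ is attached through its helper to the flooded zone of a piece whose key is at most the rank of $u$.
The same induction applies.
When the crews withdraw, the new state is already in place.
\end{proof}

\begin{claim}\label{cl:cost}
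There are never more than $n$ agents, and the plan is cheap.
\end{claim}
\begin{proof}
The pieces chosen in a phase contain at most half of the missing slots, or at most $M$ of them if $p=1$.
So at least $2M$ slots are always missing, which pays for the overhead.
There are $O(\log n)$ phases, each with $O(M)$ insertions.
At least $n-5M$ agents remain, so there are $\tO(m)$ deletions as well.
A phase has $\tO(\sqrt n/\tau)$ rounds.

In stage~2, the number $d(x)$ of Lemma~\ref{lem:convey} equals the absolute change of $a(x)$, unless $x$ is the top of a new cluster.
That exception occurs once per slot, and then $d(x)\le c$.
Hence a round has $\tO(\tau)$ steps.
By Claim~\ref{cl:mono}, at most $3c$ agents ever travel between a slot and its parent in stage~2.
Each edge of $G$ serves $\tO(1)$ slots, so these stages have total traffic $\tO(\tau)$.

Each piece is toured once and each zone is flooded once.
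Together with the walks inside the zones, this has traffic $\tO(\tau)$.
Finally, suppose that a slot $x$ is in $B$ without being a new top slot.
After that round $x$ is empty, so its subtree has at most $c$ slots and contains at most $c/\tau=\tO(1)$ unopened clusters.
The slot is in $B$ again only when one of these is opened.
So each segment is flooded $\tO(1)$ times on account of $B$.
\end{proof}

When the phases stop, all stocks are empty, and every source cluster of rank at most $\theta$ has been opened.
The missing slots are exactly those of the pieces of key greater than $\theta$.
This proves Proposition~\ref{prop:sweep}.

\subsection{Joining the Pieces}\label{sec:join}
A \emph{link} is a path with at most $\ell$ vertices between positions in two different pieces, with one agent on each vertex.
A \emph{frame} is a spanning tree on the pieces, each of whose edges is a link or an edge of the slot tree of $T$.
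A set $H$ of pieces is \emph{removable} if deleting it from the frame leaves a tree.
The remaining pieces and links then form a placement, provided that $H$ has at least $k\ell$ slots, where $k$ is the number of links of the frame.

A piece of key $i>1$ can be linked to a piece of smaller key.
Indeed, the parent of the source cluster of rank $i$ is related to some target cluster, and that route meets the tether.
Any two pieces of key $1$ can be linked as well.
So links span the pieces of key at most $\theta$.
Extend them to a frame by edges of the slot tree.
The set $H$ of pieces of key greater than $\theta$ is removable.
From the placement of Proposition~\ref{prop:sweep}, insert the links, which takes at most $M$ agents, and then delete the further agents.

While $k\ge2$, we reduce $k$ as follows.
Let $j=\lceil k\ell/\sqrt n\rceil$, so that $j\le\ell$ and $j\le\lceil k/10\rceil$.
Divide the branches at a centroid of the frame into two groups, each with a constant fraction of the pieces.
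Stripping $j$ leaves successively from each group gives disjoint removable sets $H_1,H_2$.
Each has between $k\ell$ and $\tO(m)$ slots.

Exactly $k$ edges of the slot tree join two pieces and are not in the frame.
They form a forest on the pieces, so at most $2j-1$ of them have both ends in $H_1\cup H_2$.
Hence for some $i\in\{1,2\}$, at least $(k-2j+1)/2\ge k/4$ of them have no end in $H_i$.
The set $H\cup H_i$ is removable, so a cheap exchange replaces $H$ by $H_i$.
Now add these edges to the frame one at a time.
Each closes a cycle outside $H_i$.
That cycle contains a link, which we delete from the frame and from the placement.

After $O(\log n)$ repetitions we have $k\le1$.
If $k=0$, we insert the rest of $T^\circ$ and finish by Lemma~\ref{lem:slots}.
Otherwise let $U$ be the graph formed by the slot tree of $T$ and the path of link agents, attached at its two ends.
It has at most $n+\ell$ nodes and a unique cycle, of length $N$, say.
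The current placement and $T^\circ$ are connected subgraphs of $U$ that omit $\tO(m)$ nodes.
They remain connected when leaves of $U$ are stripped.

If $N\le n$, strip leaves until $n$ nodes remain.
Two cheap exchanges lead through this placement to $T^\circ$.
If $N>n$, fewer than $\ell$ nodes lie off the cycle, and cheap exchanges turn both placements into arcs of $n$ consecutive nodes of the cycle.

\subsection{Rings}\label{sec:ring}
In the remaining case, let $z_0,\dots,z_{N-1}$ be the vertices of $G$ at which the nodes of the cycle stand, with indices modulo $N$.
We have $\dist(z_i,z_{i+1})\le r$ and $e:=N-n\in[1,\ell]$.
Because we restricted $G$, every vertex is within distance $\sigma=\tO(\tau)$ of some $z_i$.
Let $C_a$ be the placement $z_a,\dots,z_{a+n-1}$, and let $\|i\|$ be the distance from $i$ to the nearest multiple of $N$.

We have computed cheap plans from $S$ to some $C_a$ and from some $C_b$ to $T$.
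An optimal plan from $S$ to $T$ is cheap too.
Therefore a cheap plan from $C_a$ to $C_b$ \emph{exists}, and we must find one.
One deletion and one insertion \emph{slide} $C_a$ to $C_{a\pm1}$, so we are done if $\|a-b\|=\tO(m)$.

\paragraph{Case 1: there is a chord.}
Suppose that $q:=\dist(z_i,z_j)\le m$ and $\|i-j\|>q+e$ for some $i,j$.
Each of the two open arcs between $i$ and $j$ contains an interval of $q+e$ indices.
For such an interval $I$, let $X_I$ consist of the nodes of the cycle outside $I$ and the interior of a shortest $z_i$--$z_j$ path.
This is a placement.
If $I$ and $I'$ lie in different open arcs, a cheap exchange joins $X_I$ and $X_{I'}$.
So any two of these placements are at most two cheap exchanges apart.
After $O(q+e)$ slides, the indices omitted by $C_a$ lie in some $I$, and a cheap exchange leads to $X_I$.
The same holds for $C_b$, which settles this case.

From now on we may assume that
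\begin{equation}\label{eq:nochord}
\dist(z_i,z_j)\le m\quad\Longrightarrow\quad\|i-j\|\le\dist(z_i,z_j)+e .
\end{equation}
Put $\sigma_1=2\sigma+e$ and $\sigma_2=\sigma+r\sigma_1$.
A \emph{circuit} is a sequence of vertices $g_0,\dots,g_N=g_0$ with $\dist(g_i,z_i)\le\sigma_2$ for all $i$.
Its length is $\sum_i\dist(g_i,g_{i+1})$.
We compute a shortest circuit by dynamic programming.

\paragraph{Case 2: some circuit has length at most $nr+2$.}
Let $t_i$ be the length of the shortest circuit up to $g_i$.
Then $t_i\le ri+2\sigma_2$, since $g_1,\dots,g_{i-1}$ could be replaced by $z_1,\dots,z_{i-1}$.
Walk along this circuit.
If $t_i\le ri-2\sigma_2-re$ for some $i$, leave it at the first such $i$: go to $z_i$, follow the cycle to $z_N$ using exactly $r$ time steps per index, and return to $g_0$.
This takes at most $nr$ time steps in total.
In both cases, for every $i$, the walk is within distance $\sigma_2$ of $z_i$ at some time $ri\pm\tO(\tau)$.
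Wait at the end until time $nr+2$, and extend the walk periodically.
The resulting walk $\gamma$ has period $nr+2$ and satisfies $\dist(\gamma(ri),z_i)=\tO(\tau)$ for $0\le i\le3N$.

Let $D_t$ be the placement $\gamma(t),\gamma(t+r),\dots,\gamma(t+(n-1)r)$.
We may assume that $0\le a<N$ and $b=a+j$ with $1\le j<n$, since otherwise $\|a-b\|\le e$.
In $D_{ra}$, move the first $j$ agents one unit backwards along $\gamma$ and the others one unit forwards.
By periodicity, the result is $D_{rb+1}$.
So the gap jumps in a single step, whose traffic is $\tO(\tau)$ by~\eqref{eq:nochord}.
The next claim joins $C_a$ to $D_{ra}$ and $C_b$ to $D_{rb+1}$, which settles this case.

\begin{claim}\label{cl:ladder}
Let $y_0,\dots,y_{n-1}$ satisfy $\dist(y_i,y_{i+1})\le r$ and $\dist(y_i,z_{a+i})=\tO(\tau)$ for all $i$.
Then we can compute a cheap plan from $C_a$ to the placement $y_0,\dots,y_{n-1}$.
\end{claim}
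\begin{proof}
Renumber so that $a=0$.
Delete the last $\tO(m)$ agents to make room for the insertions below.
Divide the remaining indices into blocks of $\tau$ consecutive indices.
Group the blocks into at most $\sqrt n$ runs of $O(\sqrt n/\tau)$ consecutive blocks.
The zone of a block consists of shortest $z_i$--$z_{i+1}$ and $y_i$--$y_{i+1}$ paths for all its indices $i$, and a shortest $z_i$--$y_i$ path for its first index.
Zones are connected and have $\tO(\tau)$ vertices, and consecutive zones meet.
By~\eqref{eq:nochord}, each vertex is in $\tO(1)$ zones.

For each run, insert a stationary agent on every vertex of its first zone, and insert a crew there.
The crews process their runs in parallel, block by block.
A crew floods the zone of the block and then withdraws from the previous zone.
The agents of the block then walk from $z_i$ to $y_i$ within the zone.
The agents already moved connect the stationary agents of the run to the flooded zone.
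Those not yet moved connect the flooded zone to the stationary agents of the next run.
This takes $\tO(\sqrt n)$ steps and has traffic $\tO(\tau)$.
Finally delete the crews and the stationary agents, and insert the remaining $y_i$.
\end{proof}

\paragraph{Case 3: every circuit is longer than $nr+2$.}
We show that $\|a-b\|=\tO(m)$, so that sliding is cheap.

For a vertex $v$, let $p(v)$ be the index of a nearest $z_i$.
The \emph{advance} of an edge traversed from $v$ to $w$ is the integer of least absolute value congruent to $p(w)-p(v)$ modulo $N$.
The advance of a walk is the sum over its edges.
By~\eqref{eq:nochord}, the endpoints $v,w$ of a walk of length $j\le m/2$ satisfy $\|p(w)-p(v)\|\le j+\sigma_1$.
These numbers are small compared with $N$, so induction on $j$ gives
\begin{equation}\label{eq:advance}
|\text{advance}|\le j+\sigma_1\qquad\text{for every walk of length }j\le m/2 .
\end{equation}

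\begin{claim}\label{cl:wind}
Every closed walk of length at most $nr+2$ has advance $0$.
\end{claim}
\begin{proof}
Otherwise, in a suitable direction, its advance is a positive multiple of $N$.
An edge advances by at most $\sigma_1+1$, so we can start the walk at a vertex $g_0$ with $p(g_0)\in[0,\sigma_1]$.
For $i<N$, let $g_i$ be the first vertex at which $p(g_0)$ plus the advance so far is at least $i$.
This sum is at most $i+\sigma_1$, so $\dist(g_i,z_i)\le\sigma_2$.
The vertices $g_i$ form a circuit of length at most $nr+2$, a contradiction.
\end{proof}

A \emph{lift} of a placement assigns to each agent an integer congruent modulo $N$ to the index $p$ of its vertex.
For any two agents within distance $r$, the difference of their integers must be the advance of a shortest path between them.
A cycle of agents gives a closed walk of length at most $nr$.
By Claim~\ref{cl:wind}, every placement therefore has a lift, and it is unique up to a multiple of $N$.
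In particular, lifts extend along insertions and restrict along deletions.

In a step, add to the integer of each agent the advance of its move.
We check that the result is again a lift.
Take two agents that are within distance $r$ after the step.
Before the step, a chain of agents of total length at most $(n-1)r$ joins them.
This chain, their two moves, and a shortest path between their new vertices form a closed walk of length at most $nr+2$.
Its advance is $0$, which is the required condition.

Now carry a lift along a cheap plan from $C_a$ to $C_b$, and consider its minimum value.
By~\eqref{eq:nochord}, $\|p(z_i)-i\|\le e$ for all $i$.
So modulo $N$, the minimum is within $e$ of $a$ at the start and within $e$ of $b$ at the end.
Consider at most $m/(2r)$ consecutive operations.
An inserted or deleted agent is within distance $r$ of another agent.
Hence each agent present after these operations is joined to one present before them by a walk of length at most $m/2$ whose advance is the difference of their integers.
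The same holds with ``before'' and ``after'' exchanged.
By~\eqref{eq:advance}, the minimum changes by at most $m/2+\sigma_1$.
A cheap plan has $\tO(m)$ operations, so $\|a-b\|=\tO(m)$.

\medskip
In every case we have computed a cheap plan from $S$ to $T$.
Apart from the resampling in Lemma~\ref{lem:routes}, all constructions are deterministic and take polynomial time.
Proposition~\ref{prop:sim} gives a valid plan of makespan $\tO(\tau\sqrt n)$, and Theorem~\ref{thm:alg} follows.\qed

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}
We reduce from SAT through word rewriting.
A \emph{rule} $ab\leftrightarrow cd$ allows two adjacent letters $ab$ to be replaced by $cd$, and conversely.
The following lemma is a version of the standard symmetric simulation of a deterministic machine~\cite{LP,Wrochna}.

\begin{lemma}\label{lem:words}
There are a fixed finite alphabet and a fixed set of rules with the following property.
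From a formula $\phi$, we can compute in polynomial time two distinct words $w,w'$ of equal length $L\ge2$ and a polynomially bounded integer $q$.
If $\phi$ is satisfiable, at most $q$ rule applications turn $w$ into $w'$.
Otherwise no sequence of rule applications does.
\end{lemma}
\begin{proof}
Take a deterministic polynomial-time machine whose head moves in every step and stays within a tape of $L$ cells.
The tape has a read-only track, holding $\phi$ and end markers, and a work track.
The machine starts on the leftmost cell with arbitrary contents on the work track.
It reads an assignment from that track, clears the rest of the track, and checks the assignment.
If the assignment satisfies $\phi$, it erases the work track and halts in a unique accepting configuration $w'$.
Otherwise it rejects.

Write configurations as words, with the state attached to the scanned letter, so that transitions become rules.
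Add a guessing state, with rules that move the head and change the work track freely.
Add rules that exchange the guessing state and the start state on the leftmost cell.
Let $w$ be the word with a blank work track and the guessing state on the leftmost cell.

If $\phi$ is satisfiable, guess a satisfying assignment and run the machine.
Otherwise consider the configurations from which the machine reaches $w'$.
By determinism, this set is closed under the transition rules in both directions.
It contains no start configuration, so it is closed under all rules.
It does not contain $w$.
\end{proof}

\subsection{Construction}
Each vertex of the graph has an integer \emph{level}, and the levels of adjacent vertices differ by at most $1$.
A path is \emph{rising} if each of its edges goes up by one level.

\paragraph{Word gadget.}
Take \emph{junctions} $J_0,\dots,J_L$, with $J_i$ at level $4ri$.
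For each $i\in[1,L]$ and each letter $a$, add a rising path from $J_{i-1}$ to $J_i$.
This \emph{letter track} reads $a$ at index $i$.
For each $i\in[1,L-1]$ and each rule $ab\leftrightarrow cd$, add two rising paths from $J_{i-1}$ to $J_{i+1}$.
These \emph{rule tracks} read $ab$ and $cd$, respectively, at indices $i,i+1$.
All tracks have new interior vertices.

A \emph{ladder} between two rising paths with the same ends joins their interior vertices of equal level by edges.
For each pair of rule tracks we add three ladders.
One joins the two rule tracks.
The other two join each rule track to the path of two letter tracks that reads the same letters.
Every rising path from $J_0$ to $J_L$ is a concatenation of tracks, so it reads a word.

\paragraph{The entire graph.}
Stack $K$ copies of the gadget, identifying the last junction of each copy with the first junction of the next.
Attach a rising path of length $r$ at the top.
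Consider the path of letter tracks that reads $w$ in every copy.
Let $S$ consist of its vertices whose levels are multiples of $r$, and define $T$ in the same way from $w'$.
Then $n=4LK+1$ and $|V|=\Theta(rn)$, and the maximum degree is at most an absolute constant $\Delta_0$.

\subsection{Correctness}
We show that $\OPT\le3q$ if $\phi$ is satisfiable, and that $\OPT<\sqrt{K/10}$ only if $\phi$ is satisfiable.

\paragraph{If direction.}
To apply a rule, move the agents strictly between the two outer junctions across its three ladders, in all copies at once.
After each step, the agents occupy every $r$-th vertex of a rising path.
So the plan is valid, and $\OPT\le3q$.

\paragraph{Only if direction.}
Consider a valid plan of makespan $t<\sqrt{K/10}$.
At any time, sort the agents by level.
Call the closed interval between the levels of two consecutive agents a \emph{gap}.
By $r$-connectivity, each of the $n-1$ gaps has length at most $r$.
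The lowest level is at most $t$, and the highest is at least $(n-1)r-t$.
So at most $2t$ gaps are shorter than $r$.

The \emph{range} of a copy is its interval of levels, extended by $r$ at both ends.
Call a copy \emph{taut} if its range lies within $[t,(n-1)r-t]$ and never meets a gap shorter than $r$.
At most $2t$ copies violate the first condition, and a gap meets at most two ranges.
So at most $2t+4t(t+1)\le10t^2<K$ copies are not taut.
Fix a taut copy.

At every time, the agents in its range are on distinct levels, exactly $r$ apart.
Two consecutive ones must be within distance $r$, because every other pair of agents separated by their gap differs by more than $r$ in level.
So they are joined by a rising path.
Hence the agents in the copy lie on a rising path through it.
For each index $i$, one agent is between $2r$ and $3r-1$ levels above $J_{i-1}$.
Its track determines the $i$-th letter that the path reads.

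After one step, this agent is still strictly between the levels of $J_{i-1}$ and $J_i$.
It has stayed on its track or crossed a ladder.
So the $i$-th letter changes only if the agent crosses between two paired rule tracks.
In that case the old path contains one of these tracks entirely, and the new path contains the other.
Different rule tracks on the old path cover disjoint indices.
Thus every step changes the word by rule applications.
The word goes from $w$ to $w'$, so $\phi$ is satisfiable.

\medskip
The ratio between the two bounds is $\Omega(\sqrt{n/L}/q)$.
It exceeds $n^{1/2-\varepsilon}$ when $K$ is a sufficiently large polynomial in $Lq$.

\paragraph{Maximum degree three.}
Only a constant number of tracks meet at a junction.
For a suitable constant $d$, merge their last $d$ levels on either side of the junction into a binary tree that meets the junction in a single edge.
Each track takes part in a constant number of ladders.
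So for a suitable constant $r_0$, we can color the ladders of a gadget with integers from $[d+1,r_0-d-1]$ so that ladders sharing a track get different colors.
Use the same coloring in all copies.
For $r\ge r_0$, keep only those edges of a ladder whose level is congruent to its color modulo $r$.
The maximum degree is now $3$.

In the if direction, before a ladder is crossed, all agents move together along their rising path until their levels are congruent to its color.
This takes at most $r_0$ steps, as does the final return to multiples of $r$.
So $\OPT=O(q)$.
The only if direction is unchanged, since the agents that determine the letters lie outside the binary trees.
This proves Theorem~\ref{thm:hard}.\qed

\subsection{Algorithmic Consequences}\label{sec:cons}
The two theorems together identify the optimal exponent.

\begin{corollary}
Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
Fix $r\ge1$ and $\Delta\ge\Delta_0$, or $r\ge r_0$ and $\Delta\ge3$.
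On graphs of maximum degree at most $\Delta$, the infimum of all $\alpha$ for which \prb\ has a randomized polynomial-time $O(n^\alpha)$-approximation is $1/2$.
\end{corollary}

The reduction also gives polynomial gaps for polynomially large ranges, where the previous bound was $3/2$~\cite{SO}.

\begin{corollary}\label{cor:large}
For every rational $0<\delta<1$ and every $\varepsilon>0$, it is NP-hard to approximate the makespan of \prb\ within $|V|^{\delta/2-\varepsilon}$ on instances with $\Delta=3$ and $r=\Theta(|V|^{1-\delta})$.
\end{corollary}
\begin{proof}
Neither bound in the reduction depends on $r$.
Take $r=\lceil n^{(1-\delta)/\delta}\rceil$.
Then $|V|=\Theta(rn)=\Theta(n^{1/\delta})$, so the reduction is still polynomial.
\end{proof}

\begin{corollary}
Theorem~\ref{thm:hard} and Corollary~\ref{cor:large} also hold when every agent has its own prescribed target.
\end{corollary}
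\begin{proof}
Assign to each agent the vertex of $T$ on its initial level.
The plans in the if direction respect this assignment, and every labeled plan is also an unlabeled plan.
\end{proof}

\end{document}
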